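# Deciding Language Generation in the Limit: Finite-State Synthesis and the Limits of Automation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a decision procedure for language generation in the limit. Its input is a Büchi automaton that describes a possibly uncountable class of languages over $\mathbb N$, together with the noise and omissions allowed in the data. If generation is impossible, the procedure returns a finite certificate. Otherwise it returns a finite-state generator whose set-based density is optimal among all deterministic generators, computable or not. The optimum is rational. For deterministic automata, the decision problem is PSPACE-complete. Uniform and nonuniform generation are also decidable.

We then show where this automation ends. Generatability is undecidable for classes of binary languages given by tree automata. It is also undecidable whether every countable family is generatable under a given finite-state noise model.

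## 1 Introduction

Which questions about language generation can a machine settle by itself? GenLimitLib (S. Li and Zhang, 2026) formalizes thirty papers in this area, and its authors propose automating more of that work. Their own results suggest that some of it is mechanical. For a finite family, they reduce proper generation under replay to a finite test, and a positive answer yields a finite-state learner.

Ordinary generation is harder to automate. Every countable family is generatable (Kleinberg and Mullainathan, 2024), so the question concerns uncountable classes. Known impossibility results for such classes use diagonal arguments designed for each example. Can an algorithm replace these arguments? When a generator exists in the library's semantic, possibly noncomputable sense, can it be turned into a program?

We answer both questions for classes definable in monadic second-order logic (MSO) over $(\mathbb N,<)$. Our contributions are as follows.

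- **A decision and synthesis procedure.** A finite pattern in the automaton, which we call a tower with empty core, is the only obstruction to generation. The same theorem covers every regular model of noise and omission and determines the optimal density.
- **The cost of the procedure and the other guarantees.** We prove PSPACE-completeness for deterministic automata. We also decide uniform and nonuniform generation, which are the two other main generation guarantees in the library's core.
- **Two limits on automation.** Decidability fails for classes over binary strings, and for statements about all finite or all countable families. For a regular noise model, the smallest counterexample family has no computable size bound.

## 2 Related Work

**Characterizations of generation.** J. Li, Raman, and Tewari (2025) characterize uniform and nonuniform generation through closure dimension. The closest result to ours is by X. Li, Han, Jiang, and Gao (2026), who characterize generation in the limit by an assignment of finite witnesses to all targets. As they note, this does not supply a procedure for finding the assignment. Hanneke et al. (2025) and Bai, Panigrahi, and Zhang (2026) show that a union of two generatable classes can be nongeneratable. Our lower bound generalizes that kind of argument and uses the locking method of Blum and Blum (1975). Our generator's nested choices are inspired by the critical languages of Kleinberg and Mullainathan.

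**Contamination and breadth.** Raman and Raman (2025), Bai et al. (2026), and Mehrotra et al. (2025) study noise and omissions. We use the set-based lower density of Mehrotra et al., which builds on Kleinberg and Wei (2025).

**Automata and learning.** Jain, Luo, and Stephan (2012) and Jain, Luo, Semukhin, and Stephan (2009) study identification for classes given by automata. Their analysis rests on Angluin's tell-tale condition, which can be written directly in the logic. A witness assignment on an uncountable class is not an object of that logic. The synthesis theorem of Büchi and Landweber (1969) does not apply directly either, because our adversary reveals positions in any order and may fill old gaps. Towers resemble Wagner's (1979) chains of loops, but they compare several runs on nested sets of data.

## 3 Regular Generation Problems

### 3.1 Instances and guarantees

**Data and targets.** An *instance* is a set $\mathcal R$ of pairs $(D,L)$ of infinite subsets of $\mathbb N=\{0,1,\ldots\}$. The adversary chooses a pair and supplies a *presentation* of the data $D$. This is a sequence with range exactly $D$, with repetitions allowed. The set $L$ is the target. A class $\mathcal H$ of infinite languages is the instance $\{(L,L):L\in\mathcal H\}$.

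A *history* $\sigma$ is a finite sequence of observations, and $S(\sigma)$ is its set of entries. We write $\sigma'\sqsupseteq\sigma$ when $\sigma'$ extends $\sigma$.

**Generators.** Generators are deterministic functions of the history, with no computability requirement. A *set generator* $G$ outputs infinite sets. It succeeds if, for every pair and presentation, $G(\sigma)\subseteq L$ for all sufficiently long prefixes $\sigma$. An *element generator* $g$ succeeds if eventually $g(\sigma)\in L\setminus S(\sigma)$. For a class, this is the usual definition of generation in the limit.

**Breadth.** Put
$$
\operatorname{dens}(H,L)=\liminf_{m\to\infty}\frac{|H\cap L\cap[0,m)|}{|L\cap[0,m)|}.
$$
The *breadth* of a successful set generator is the infimum, over all pairs and presentations, of $\liminf_n\operatorname{dens}(G(\sigma_n),L)$. Here $\sigma_n$ is the prefix of length $n$.

### 3.2 Descriptions by automata

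Encode $(D,L)$ as an infinite word whose $n$th letter is a *data bit* and a *target bit*, recording whether $n\in D$ and whether $n\in L$. An instance is *regular* if a nondeterministic Büchi automaton accepts exactly these words. Such an automaton accepts when some run visits accepting states infinitely often. By Büchi's theorem (1962), regularity is effectively equivalent to MSO definability over $(\mathbb N,<)$.

A regular class gives a regular instance under finite noise, noise of any fixed level, finite omissions, arbitrary omissions, and their combinations. Interleaving handles universes such as $\mathbb Z$. Every finite family becomes regular after its strings are renamed.

Let $Q$ be the set of states, all assumed reachable. For a finite binary word $x$, let $Z(x)$ be the set of states reached by runs whose data bits spell $x$. The automaton is *normal* if any two sets $Z(x)$ are equal or disjoint. We then write $q\sim q'$ when both states lie in one such set.

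Adding $Z(x)$ to the state by the subset construction makes any automaton normal. A deterministic automaton for a class is already normal.

## 4 Theoretical Findings

This section states the results. Appendix A contains complete proofs.

### 4.1 Deciding generation and computing optimal breadth

An adversary can imitate one kind of target until the generator commits to it. It can then imitate a second kind within the data permitted by the first, and so on. A tower records these nested imitations.

**Towers.** Fix a normal automaton. A *component* of a directed multigraph is a strongly connected component with at least one edge. Let $C_0$ have one vertex and one loop, with data bit $1$. Given $C_{i-1}$, define a graph $C_{i-1}^+$ as follows.

- Its vertices are the pairs $(a,q)$, with $a$ a vertex of $C_{i-1}$ and $q\in Q$. Such a vertex is accepting if $q$ is.
- Its edges are the pairs $(e,f)$, with $e$ an edge of $C_{i-1}$ and $f$ a transition whose data bit is at most that of $e$. The edge inherits both bits from $f$.
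- Its *entrances* are the initial states if $i=1$. Otherwise they are the vertices $(a,q)$ with $q\sim q'$, where $q'$ is the last coordinate of $a$.

A *tower* is a sequence $\tau=(C_1,\ldots,C_k)$ in which each $C_i$ is a component of $C_{i-1}^+$ that contains an accepting vertex and is reachable from an entrance. The vertices of $C_i$ are thus $i$-tuples of states. The tower is *reduced* if no vertex at any level has two equal coordinates. A reduced tower has height at most $|Q|$.

**Clocks and cores.** Let $p_i$ be the greatest common divisor of the lengths of the closed walks in $C_i$. Then $p_i\mid p_{i+1}$. A *clock* $\theta_i$ labels the vertices of $C_i$ by residues modulo $p_i$ and increases by one along each edge. We equip towers with compatible clocks, meaning that $\theta_{i+1}(a,q)\equiv\theta_i(a)\pmod{p_i}$. Define
$$
K_i=\{n:\text{every edge of }C_i\text{ leaving a vertex with clock }n\bmod p_i\text{ has target bit }1\}.
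$$
We call $K_i$ the *safe set* of level $i$. The *core* of $\tau$ is $K(\tau)=\bigcap_iK_i$, with $K(\tau)=\mathbb N$ for the empty tower. It is periodic, and we write $\delta(\tau)$ for its density. A different choice of compatible clocks only shifts its residues, so $\delta(\tau)$ is unchanged.

Let $\mu_i$ be the largest average target bit on a cycle of $C_i$, and put $\mu(\tau)=\max_i\mu_i$. These numbers are positive because targets are infinite.

**Theorem 1 (When a regular instance is generatable).** *Let $\mathcal R$ be a nonempty regular instance, given by a normal automaton. Taking the minimum over its nonempty reduced towers, put*
$$
\beta=\min_\tau\frac{\delta(\tau)}{\mu(\tau)}.
$$
*The following are equivalent.*

1. *Some set generator succeeds.*
2. *Some element generator with pairwise distinct outputs succeeds.*
3. *Every reduced tower has a nonempty core; that is, $\beta>0$.*

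*If $L\subseteq D$ for all pairs, distinctness can be dropped from condition 2.*

*When these conditions hold, the optimal breadth is exactly $\beta$. It is attained by a finite-state generator that can be computed from the automaton. This generator reads the characteristic word of the sample $S$ with a finite automaton, selects a periodic set, and outputs the members of that set above $\max S$.*

For an example, let $\mathcal H_r$ consist of all languages that contain all but finitely many integers not congruent to $r$ modulo $3$. A tower can pass through these three classes in any order, and the level for $\mathcal H_r$ removes residue $r$ from the core. One class therefore has optimal breadth $2/3$, a union of two has optimal breadth $1/3$, and the union of all three is not generatable.

There are finitely many reduced towers, so Theorem 1 gives an algorithm. The next result determines its complexity.

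**Theorem 2 (Complexity of the decision problem).** *For instances given by normal automata, generatability is PSPACE-complete. Hardness holds for classes given by deterministic Büchi automata. For arbitrary Büchi automata, the problem is in EXPSPACE.*

### 4.2 Deciding the stronger guarantees

A class is *nonuniformly generatable* if there is an element generator with the following property. Each target $L$ has a threshold $m(L)$ such that, on any stream of points of $L$, all outputs are fresh and valid once $m(L)$ distinct points have appeared. Generation is *uniform* if one threshold serves all targets.

**Theorem 3 (Uniform and nonuniform generation).** *Both properties are decidable for regular classes. A regular class $\mathcal H$ is nonuniformly generatable if and only if there are $p\ge1$ and a map $r:\mathbb Z/p\to\mathbb Z/p$ with the following property. Whenever $L\in\mathcal H$ meets a residue class $s$ infinitely often, it contains all but finitely many members of the class $r(s)$.*

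A nonuniform generator for a regular class thus needs to remember only its largest observation.

### 4.3 Locating the limits of automation

Theorem 1 concerns one class. Many results in GenLimitLib instead concern all countable families under some observation model. A regular instance $\mathcal M$ defines such a model: a family $\mathcal C$ gives the instance $\mathcal M_{\mathcal C}=\{(D,L)\in\mathcal M:L\in\mathcal C\}$.

Another natural extension replaces $\mathbb N$ by $\{0,1\}^*$. A language is then a labeled binary tree, and a class can be given by an MSO formula or, equivalently, a tree automaton (Rabin, 1969).

**Theorem 4 (Two undecidable extensions).** *The following hold for both set and element generators.*

1. *Given a regular model $\mathcal M$, it is undecidable whether $\mathcal M_{\mathcal C}$ is generatable for every countable $\mathcal C$. The same holds with "finite" in place of "countable." No computable function of the automaton bounds the size of a smallest nongeneratable family. These statements hold even when $L\subseteq D$ for all pairs.*
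2. *It is undecidable whether an MSO-definable class of infinite languages over $\{0,1\}^*$ is generatable in the limit.*

In both reductions, generation is possible exactly when a Post correspondence instance has no solution. Consequently, every sound and effectively axiomatized proof system misses true generation theorems of both forms.

## 5 Discussion and Conclusion

For regular instances, semantic generators are no more powerful than finite-state ones, and every failure of generation has a finite certificate. We close with three directions.

**Formal verification.** The proofs here have not been checked in Lean. A formalization of Theorem 1 would reduce each regular separation example to finite graph computations.

**Replay.** Our instances fix the data independently of the generator's outputs, so they do not cover the replay model of Racca, Valko, and Sanyal (2026). We leave its decidability for regular classes open.

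**Other quantitative guarantees.** We also leave open the optimal element-based density, and the exact complexity for automata that are not normal.

## Appendix Roadmap

Sections A.1 and A.2 prove Theorem 1. Sections A.3, A.4, and A.5 prove Theorems 2, 3, and 4.

## A Proofs

We use two standard facts about a component with period $p$.

- **(P1)** It has a clock $\theta$, unique up to an additive constant. There are walks from $v$ to $v'$ of every sufficiently large length congruent to $\theta(v')-\theta(v)$ modulo $p$.
- **(P2)** If a graph homomorphism $\psi$ maps it into a component with period $p'$ and clock $\theta'$, then $p'\mid p$. Moreover, $\theta'(\psi(v))-\theta(v)\bmod p'$ is independent of $v$, since it is unchanged along edges.

A walk is *on time* if its vertex at time $n$ has clock $n\bmod p$. The edge it takes at time $n$ reads position $n$. We write $X|t$ for the first $t$ bits of the characteristic word of $X$.

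### A.1 Constructing the generator

A tower of height $k\ge1$ *fits* a set $X$ at time $t$ if $C_k$ has an infinite on-time walk starting at time $t$ such that:

- the last coordinate of its first vertex lies in $Z(X|t)$;
- its data bit is $1$ at every $n\in X$ with $n\ge t$.

The walk need not be accepting. The empty tower fits every set at time $0$. A *child* of a tower extends it, with its clocks, by one level.

Define $\tau(X)$ by starting at the empty tower and repeating the following step. Among the reduced children that fit $X$ at some time, choose one with the earliest such time, breaking ties in a fixed order. Stop when no reduced child fits.

**Lemma A.1 (Stabilization).** *If $S_n$ are the samples of a presentation of $D$, then $\tau(S_n)$ extends $\tau(D)$ for all large $n$.*

*Proof.* Fix a tower and a time $t$. Eventually $S_n|t=D|t$. From then on, a walk witnessing a fit to $D$ also witnesses a fit to $S_n$. Conversely, if the tower fits infinitely many $S_n$ at time $t$, König's lemma gives a walk witnessing a fit to $D$. Each test of a fixed tower at a fixed time therefore stabilizes to its value on $D$.

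Each choice made in constructing $\tau(D)$ depends on finitely many such tests, namely those at times no later than the chosen one. There are at most $|Q|$ choices, so eventually all of them are also made on $S_n$. ∎

The next lemma explains why reduced towers suffice. If the target's run shares a state with a level of the tower, then it can itself be followed at that level.

**Lemma A.2 (Absorption).** *Let $(D,L)\in\mathcal R$ and $\tau(D)=(C_1,\ldots,C_k)$. Then $k\ge1$, and for some $i\le k$ the set $K_i\setminus L$ is finite and $L$ has upper density at most $\mu_i$.*

*Proof.* Let $\pi$ witness that $\tau(D)$ fits $D$ at time $t$. Let $\rho$ be an accepting run on $(D,L)$. The data bits of $\pi$ dominate those of $\rho$, so from time $t$ the pair $(\pi,\rho)$ is a walk in $C_k^+$.

This walk starts at an entrance. For $k=0$, it starts at an initial state. For $k\ge1$, both $\rho(t)$ and the last coordinate of $\pi(t)$ lie in $Z(D|t)$.

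The walk eventually stays in a component $C_{k+1}$ containing an accepting vertex. Choose the clock of this component so that the walk is on time. By (P2), it is compatible with the earlier clocks. We obtain a child of $\tau(D)$. It fits $D$, because $\rho(t')\in Z(D|t')$ at every time $t'$.

By the stopping rule, this child is not reduced. Hence $C_{k+1}$ has a vertex $v=(a_1,\ldots,a_k,q)$ with $q=a_i$ for some $i\le k$. In particular, $k\ge1$. Consider the map
$$
\psi(b_1,\ldots,b_k,q')=(b_1,\ldots,b_{i-1},q'),
$$
and define it on edges in the same way. Data bits are nonincreasing along the coordinates of an edge. Thus $\psi$ is a homomorphism from $C_{k+1}$ to $C_{i-1}^+$, and it preserves target bits.

Its image is strongly connected and contains $\psi(v)=(a_1,\ldots,a_i)\in C_i$. The image therefore lies in $C_i$. Compatibility gives $\theta_i(\psi(v))\equiv\theta_{k+1}(v)\pmod{p_i}$, and (P2) extends this congruence to every vertex.

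So $\psi$ sends a tail of $(\pi,\rho)$ to an on-time walk in $C_i$ whose target bits spell a tail of $L$. This shows that $K_i\setminus L$ is finite. Any finite part of this walk decomposes into cycles and a path of bounded length, which gives the density bound. ∎

*Proof of the positive part of Theorem 1.* Assume $\beta>0$. On a nonempty sample $S$, output
$$
K(\tau(S))\cap(\max S,\infty).
$$
This set is infinite. Fix a pair $(D,L)$ and a presentation, and take $i$ from Lemma A.2. By Lemma A.1, eventually $K(\tau(S_n))\subseteq K_i$. Since $\max S_n\to\infty$, all late outputs lie in $L$.

Each late output has natural density $\delta(\tau(S_n))$, while $L$ has upper density at most $\mu_i\le\mu(\tau(S_n))$. Its lower density in $L$ is therefore at least $\beta$.

The statement that a fixed tower fits $S$ at time $t$ is expressible in MSO, using set variables for the walk. There are finitely many reduced towers, so each condition $\tau(S)=\tau$ is also expressible. By Büchi's theorem, the finite characteristic words satisfying it form an effectively regular language. This gives the finite-state implementation.

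Finally, a set generator gives an element generator with distinct outputs: choose a member of the output set that has been neither observed nor chosen before. ∎

### A.2 Lower bounds for arbitrary generators

In this subsection, $G$ is any set-valued map on histories whose values are eventually contained in the target, on every pair and presentation. We regard an element generator as such a map by using singletons. A nonfresh output is replaced by a symbol belonging to no language.

#### A.2.1 Locking

Consider a finite alphabet whose letters carry a data bit and a target bit. A finite or infinite word $w$ then determines sets $D(w)$ and $L(w)$. Let $W$ be a $G_\delta$ set of infinite words, that is, a countable intersection of open sets. Suppose that every member of $W$ determines a pair in $\mathcal R$. Write $W[u]$ for the members with prefix $u$.

A history $\sigma$ is *compatible* with $W$ if $S(\sigma)\subseteq D(w)$ for some $w\in W$. A pair $(u,\sigma)$ is *matched* if $W[u]\ne\varnothing$ and $S(\sigma)=D(u)$. A matched pair is a *lock* if
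$$
\sigma'\sqsupseteq\sigma,\quad w\in W[u],\quad S(\sigma')\subseteq D(w)
\quad\Longrightarrow\quad G(\sigma')\subseteq L(w).
$$
Every matched extension of a lock is a lock.

**Lemma A.3 (Locking).** *Every history compatible with $W$ extends to the history of a lock $(u,\sigma)$. The word $u$ can be taken arbitrarily long. This holds whether or not $\mathcal R$ is regular.*

*Proof.* Write $W=\bigcap_rU_r$ with each $U_r$ open. Extend the given history to a matched pair $(u_0,\sigma_0)$. Suppose that no matched extension of this pair is a lock.

Given $(u_r,\sigma_r)$, choose $\sigma'$, $w$, and $y\in G(\sigma')\setminus L(w)$ witnessing that it is not a lock. Choose a longer prefix $u_{r+1}$ of $w$ such that $S(\sigma')\subsetneq D(u_{r+1})$ and all extensions of $u_{r+1}$ lie in $U_r$. If $y\in\mathbb N$, require also that $|u_{r+1}|>y$. Append the remaining elements of $D(u_{r+1})$ to $\sigma'$ to obtain $\sigma_{r+1}$.

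The words $u_r$ converge to a member of $W$, and the histories converge to a presentation of its data. Each chosen $y$ stays outside its target. Thus $G$ fails infinitely often, a contradiction.

Matched extensions of the resulting lock give arbitrarily long words $u$. ∎

#### A.2.2 Descending a tower

Fix the graphs $C_1,\ldots,C_k$ of a tower, not necessarily reduced. Let $\rho$ be a finite run from an initial state, ending at the last coordinate of a vertex $a\in C_i$. The *level-$i$ piece* given by $(\rho,a)$ consists of all words formed by $\rho$ followed by an accepting infinite walk in $C_i$ from $a$.

A piece is a $G_\delta$ set whose words determine pairs in $\mathcal R$. Every finite walk from $a$ extends to a member of it. The piece determines a clock by $\theta_i(a)\equiv|\rho|$. If $|u|\ge|\rho|$ and $W[u]$ is nonempty, we identify $W[u]$ with a piece having the same clock, by keeping only the last coordinates in $u$. We say that the piece is *locked by* $\sigma$ when $(\rho,\sigma)$ is a lock.

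For a history $\sigma$ compatible with $W$, put
$$
F(W,\sigma)=\bigcap\{L(w):w\in W,\ S(\sigma)\subseteq D(w)\}.
$$

**Lemma A.4 (Forced points).** *For a level-$i$ piece $W$, the set $F(W,\sigma)\setminus K_i$ is finite.*

*Proof.* Choose a prefix of a member of $W$ whose data contain $S(\sigma)$. For every sufficiently large $n\notin K_i$, (P1) lets us continue this prefix so that the edge at time $n$ has target bit $0$. Completing it to a member of $W$ shows that $n\notin F(W,\sigma)$. ∎

**Lemma A.5 (Descent).** *Let $i<k$, and let $W_i$ be a level-$i$ piece locked by $\sigma_i$. There is a level-$(i+1)$ piece $W_{i+1}$ locked by some $\sigma_{i+1}\sqsupseteq\sigma_i$. The two clocks are compatible, and every history compatible with $W_{i+1}$ is compatible with $W_i$.*

*Proof.* Let $(\rho,a)$ give $W_i$. Choose an entrance $(b,q)$ of $C_i^+$ from which $C_{i+1}$ is reachable. Continue $\rho$ by a walk in $C_i$ from $a$ to $b$, and let $x$ be the resulting data word.

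The last coordinate of $b$ lies in $Z(x)$. By normality, so does $q$. There is therefore a run $\rho'$ with the same data word $x$ that ends at $q$. Continue $\rho'$ by the last coordinates of a walk in $C_i^+$ from $(b,q)$ into $C_{i+1}$. This gives a level-$(i+1)$ piece $W'$. The history $\sigma_i$ is compatible with $W'$, since $S(\sigma_i)=D(\rho)\subseteq D(\rho')$.

From time $|x|$ onward, a member of $W'$ follows a walk in $C_i^+$. Dropping the last coordinate gives a walk in $C_i$ from $b$ with at least the same data. Every finite part of that walk, preceded by $\rho$ and the walk from $a$ to $b$, extends to a member of $W_i$. Hence histories compatible with $W'$ are compatible with $W_i$, and the clocks are compatible. Apply Lemma A.3 to $W'$ and $\sigma_i$. ∎

*Proof of the negative part of Theorem 1.* Lock a level-one piece by Lemma A.3, and descend to level $k$ by Lemma A.5. The final history $\sigma_k$, which we may take nonempty, extends every $\sigma_i$ and is compatible with every $W_i$. Therefore
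$$
G(\sigma_k)\subseteq F:=\bigcap_{i\le k}F(W_i,\sigma_k).
$$
By Lemma A.4, all but finitely many points of $F$ lie in the core of the tower, taken with the clocks just obtained.

*Impossibility.* Suppose that $\delta(\tau)=0$. Then $F$ is finite, which rules out a set generator.

For an element generator, extend $\sigma_k$ by repeating one observation. All later outputs still lie in $F$, so they cannot be pairwise distinct.

If $L\subseteq D$ for all pairs, append the generator's output $y\in F$ instead. Every $w\in W_i$ whose data contain $S(\sigma_k)$ has $y\in L(w)\subseteq D(w)$. The new history is therefore compatible with exactly the same words, and $F$ is unchanged. Iterating gives infinitely many fresh points of $F$, again a contradiction.

*The bound on breadth.* Choose $j$ with $\mu_j=\mu(\tau)$, and lock levels $1,\ldots,j$. We build a member of $W_j$ and a presentation of its data in stages. Throughout, we maintain a matched pair $(u,\sigma)$ extending the lock of $W_j$.

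At stage $r\ge1$, the piece $W_j[u]$ is locked by $\sigma$. Descend from it to level $k$. This gives a history $\sigma'\sqsupseteq\sigma$ compatible with $W_j[u]$, and hence with all earlier levels. As above, $G(\sigma')$ lies in a periodic set of density $\delta(\tau)$, apart from finitely many points.

Now extend $u$ within $C_j$ until its data strictly contain $S(\sigma')$. Visit an accepting vertex. Then go to a cycle of mean $\mu_j$ and repeat it until the fraction of target ones in $u$ exceeds $\mu_j-1/r$. Complete $\sigma'$ to a history matched with $u$.

The limit is a legal pair and presentation whose target $L$ has upper density at least $\mu_j$. Infinitely many of the outputs have lower density at most $\delta(\tau)/\mu_j$ in $L$. Minimizing over $\tau$ shows that the breadth is at most $\beta$. ∎

### A.3 Complexity

*Proof of Theorem 2.*

*Membership in PSPACE.* By Sections A.1 and A.2, generation is impossible exactly when some tower of height $k\le|Q|$ has empty core. The graphs of such a tower are determined by one vertex $(a_1,\ldots,a_k)$, since $C_i$ is the component containing $(a_1,\ldots,a_i)$. We enumerate these tuples.

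Membership in $C_i$ requires two reachability tests in $C_{i-1}^+$. Its vertices have polynomial-size names, and its edges can be recognized using the membership test for $C_{i-1}$. Savitch's (1970) algorithm performs each reachability test in polynomial space, apart from these recursive calls. The recursion has depth at most $|Q|$, so the total space is polynomial. The same method checks the conditions defining a tower and tests for walks of a prescribed length written in binary.

The period $p_i$ is the greatest common divisor of the lengths of closed walks of length at most $|Q|^i$. We can take $\theta_i(v)$ to be the distance from $(a_1,\ldots,a_i)$ to $v$, modulo $p_i$. It remains to check, one residue at a time, whether every residue modulo $p_k$ is unsafe at some level. All of this uses polynomial space. Normalization costs one exponential, which gives the EXPSPACE bound.

*Hardness.* It is PSPACE-hard to decide whether deterministic finite automata $M_1,\ldots,M_m$ over $\{a,b\}$ accept a common word (Kozen, 1977). We construct a deterministic Büchi automaton of polynomial size.

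It reads blocks with four symbol positions and $m$ answer positions. It has a mode $i\in\{1,\ldots,m\}$, initially $1$. An *ordinary block* has exactly one $1$ among its symbol positions, naming $a$, $b$, $\#$, or a blank. In mode $i$, all of its answer bits except possibly the $i$th must be $1$.

In mode $i$, the automaton passes $a$ and $b$ to $M_i$ and ignores blanks. At $\#$, it requires $M_i$ to accept and then restarts it. If $i<m$, an all-zero block is also allowed. That block changes the mode to $i+1$ and starts $M_{i+1}$. The automaton accepts when $\#$ occurs infinitely often.

Suppose that a common word $z$ exists. Let $s_i$ be the state at the beginning of a block in mode $i$, with $M_i$ in its initial state. Reading $z\#$ or a blank, with all answer bits $1$, gives closed walks at $(s_1,\ldots,s_i)$. Let $C_i$ be the component of this tuple.

The entrance $(s_1,\ldots,s_i,s_i)$ reaches $(s_1,\ldots,s_i,s_{i+1})$ when the last coordinate reads a zero block and the others read a blank. These components therefore form a tower, with period $m+4$ at every level. No symbol position is safe at level $1$, because both blanks and $\#$ occur. Answer position $i$ is unsafe at level $i$, because the last coordinate may clear that bit. The core is empty.

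Conversely, suppose that no common word exists, and consider any tower. In its last component, each coordinate has a fixed mode and reads only ordinary blocks. The coordinates are aligned within blocks, since alignment holds at entrances and is preserved by edges. The inequalities between data bits then force all coordinates to read the same symbols.

An accepting closed walk, traversed twice, contains a word between two occurrences of $\#$. This word is accepted by $M_i$ for every mode $i$ in the tower. Some mode is therefore absent, and its answer position is safe at every level. The core is nonempty. ∎

### A.4 Uniform and nonuniform generation

*Proof of Theorem 3.*

*Uniform generation.* J. Li, Raman, and Tewari (2025) prove that uniform generation is possible exactly when the following finite sets $S$ have bounded size: those contained in some member of $\mathcal H$ and satisfying $\left|\bigcap\{L\in\mathcal H:S\subseteq L\}\right|<\infty$.

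This property of $S$ is MSO-definable, so the characteristic words of these sets form an effectively regular language. Their sizes are unbounded exactly when a trimmed automaton for that language has a cycle containing a $1$.

*Nonuniform generation.* Call a component with a clock *realized* if it arises from a level-one piece. The realized components can be computed by reachability with a modular counter. Let $p$ be a common multiple of their periods. A realized component *supports* a residue $s$ modulo $p$ if an edge with bit $1$ can be taken on time at that residue. Consider the following decidable condition.

$(*)$ For every $s$, the safe sets of the realized components supporting $s$ have a common residue $r(s)$.

Assume $(*)$. An accepting run on $L$ eventually stays on time in a realized component. If $L$ meets $s$ infinitely often, that component supports $s$. Thus $L$ contains all but finitely many members of $r(s)$, and $r$ has the property in the theorem.

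Next, suppose that some map $r$ has that property. When the largest observation is $x$, output the next integer after $x$ in the class $r(x\bmod p)$. For a fixed $L$, this is valid for all sufficiently large $x\in L$. Since $m$ distinct observations force $x\ge m-1$, the generator is nonuniform.

Finally, suppose that a nonuniform generator exists, with thresholds $m(L)$. Fix a residue $s$ supported by at least one realized component; for other residues $(*)$ is vacuous. Choose a level-one piece for each realized component supporting $s$.

Each piece is a nonempty $G_\delta$ set covered by the countably many sets $\{w:m(L(w))\le m\}$. By the Baire category theorem, we can extend the prefixes of the pieces and choose one $m\ge1$ so that this set is dense in each piece.

By (P1), we can choose $m$ large, widely separated integers congruent to $s$ such that every piece has a member containing all of them. Call this set $S$. Present $S$ to the generator, and then repeatedly present its last output. Every $L\in\mathcal H$ with $S\subseteq L$ and $m(L)\le m$ contains all these outputs. Such a language exists by density, so the outputs are fresh and form an infinite set $Y$.

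Take any of the pieces and any sufficiently large $n$ outside its safe set. As in Lemma A.4, the piece has a prefix containing $S$ and omitting $n$. By density, this prefix extends to a target with threshold at most $m$. Hence $n\notin Y$. All large members of $Y$ thus belong to all these safe sets, which proves $(*)$. ∎

### A.5 Undecidability

#### A.5.1 Encoding word equality by a chain

Given nonerasing morphisms $h_1,h_2:\Gamma^+\to\{0,1\}^+$, it is undecidable whether some word $z$ satisfies $h_1(z)=h_2(z)$ (Post, 1946). We may require $|z|\ge2$, since $zz$ is a solution whenever $z$ is.

A *configuration* is a triple $c=(z,i,j)$ with $|z|\ge2$, where $i$ is a position of $h_1(z)$ and $j$ is a position of $h_2(z)$. We require that $i\equiv j\pmod2$ and that the two positions carry the same symbol. Write $(z,i,j)\preceq(z',i',j')$ if $z=z'$, $i\le i'$, and $j\le j'$. A chain of configurations *covers* if every position of $h_1(z)$ occurs as some $i$ and every position of $h_2(z)$ occurs as some $j$.

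**Lemma A.6 (Covering chains).** *A covering chain with word $z$ exists if and only if $h_1(z)=h_2(z)$. In that case it consists of $(z,1,1),\ldots,(z,n,n)$, where $n=|h_1(z)|$.*

*Proof.* A covering chain starts at $(z,1,1)$. Each successive configuration increases each position by at most one. The parity condition forces both positions to increase. The chain must end at the last positions of both words, so the words are equal. The converse is immediate. ∎

Give each letter $\gamma$ of $z$ a block of fixed width with three fields. The label field has one position for each pair consisting of a letter and a flag, where the flag says whether that letter is the last of $z$. The other two fields provide slots for $h_1(\gamma)$ and $h_2(\gamma)$. Only the first $|h_1(\gamma)|$ and $|h_2(\gamma)|$ slots, respectively, are *used*.

For $c=(z,i,j)$, define two finite sets of positions.

- $X(c)$ contains the correct label position in each block, the first $i$ used $h_1$-slots, and the first $j$ used $h_2$-slots.
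- $Y(c)$ contains all used slots except the $i$th $h_1$-slot and the $j$th $h_2$-slot.

Then $X(c)\subseteq X(c')$ if and only if $c\preceq c'$. A nonempty chain covers if and only if its sets $Y(c)$ have empty intersection. The pairs $(X(c),Y(c))$, written as finite words, form a regular language: an automaton checks the format and remembers the parity and symbol at the two distinguished slots.

#### A.5.2 Statements about all families

*Proof of Theorem 4(1).* Split $\mathbb N$ into four interleaved tracks, numbered $0$ to $3$. Lay an infinite sequence of configurations end to end, obtaining sets $X$ and $Y$ from their encodings. Choose $t\in\{1,2\}$.

The target $L$ consists of $Y$ on track $0$ and $X$ on track $t$. The data $D$ consist of all of tracks $0,1,2$, the set $X$ on track $3$, and any finite set of further points. Let $\mathcal M$ contain all these pairs. It is regular and satisfies $L\subseteq D$. Each target determines its sequence of configurations, so it has only countably many data sets.

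*A counterexample gives a solution.* Let $\mathcal C$ be countable, and list $\mathcal M_{\mathcal C}$ as $(D_1,L_1),(D_2,L_2),\ldots$. We apply the Kleinberg–Mullainathan rule to the data sets. At time $n$, call $m\le n$ *critical* if $D_m$ contains the sample and is contained in every earlier data set that contains the sample. Output the intersection of the targets with critical indices, or $\mathbb N$ if there are none.

The true index is eventually always critical, because each earlier set that does not contain the true data is eventually refuted. This generator therefore succeeds unless one of its intersections is finite.

Suppose that one is finite. The corresponding data sets form a finite chain under inclusion. Beyond their finitely many added points, this inclusion forces their labels to agree. Their configurations therefore eventually occupy the same segments and form a chain in each segment. In a sufficiently late segment, the sets $Y(c)$ have empty intersection. Lemma A.6 gives a solution $z$ with
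$$
|z|\le|h_1(z)|\le|\mathcal C|,
$$
because each target contributes one configuration to the segment.

*A solution gives a finite counterexample.* Let $c_1\prec\cdots\prec c_n$ be a covering chain, so $n\ge2$. Let $(D_i,L_i)$ come from repeating $c_i$ forever, with no added points. Use track $1$ for $i=1$ and track $2$ otherwise. Then $D_1\subseteq\cdots\subseteq D_n$ and $\bigcap_iL_i=\varnothing$.

Suppose that a generator succeeds on $\mathcal M_{\{L_1,\ldots,L_n\}}$. Start with the empty history $\sigma_{n+1}$. For $i=n,\ldots,1$, apply Lemma A.3 to the single pair $(D_i\cup S(\sigma_{i+1}),L_i)$, obtaining a lock with history $\sigma_i\sqsupseteq\sigma_{i+1}$. These data sets decrease as $i$ decreases, so $\sigma_1$ is compatible with all the locks. The output on $\sigma_1$ must then lie in every $L_i$, which is impossible.

This proves both undecidability statements. A computable bound on the smallest counterexample family would bound the length of a shortest solution. It would therefore decide Post's problem. ∎

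#### A.5.3 Classes over binary strings

*Proof of Theorem 4(2).* For $r\ge0$, define the rays
$$
A_r=\{1^{2r}0^s:s\ge1\},\qquad B_r=\{1^{2r+1}0^s:s\ge1\}.
$$
Put $A(c)=\bigcup_{r\in X(c)}A_r$, $B(c)=\bigcup_{r\in Y(c)}B_r$, and $B=\bigcup_rB_r$. Let $\mathcal H_c$ consist of the languages that:

- meet each ray of $A(c)$ infinitely often;
- contain all but finitely many points of $B(c)$;
- have only finitely many points outside $A(c)\cup B$.

The class $\mathcal H=\bigcup_c\mathcal H_c$ is effectively MSO-definable over the binary tree. A formula guesses the regular encoding of $c$ along the branch $1^*$, and finiteness is definable in this logic.

*Without a solution, generation is possible.* Enumerate all *tests* $(c,E)$, where $c$ is a configuration and $E$ is a finite set of strings. A set passes the test if it is contained in $A(c)\cup B\cup E$.

Given the sample, choose the first test it passes, with configuration $c_1$. Then choose the first passed test with $c_2\prec c_1$, and continue while this is possible. The resulting chain is finite and does not cover. Choose $r\in\bigcap_iY(c_i)$. At time $n$, output all strings of $B_r$ longer than $n$.

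Fix $L\in\mathcal H_c$. It passes some test with configuration $c$. It passes a test with configuration $c'$ only if $X(c)\subseteq X(c')$, that is, only if $c\preceq c'$. Every test that $L$ fails is eventually failed by the sample.

Hence $c_1$ stabilizes to a configuration that is at least $c$. If it differs from $c$, the same argument applies to $c_2$, and so on. Only finitely many configurations have the same word as $c$, so eventually the chain always contains $c$. The outputs then consist of arbitrarily long strings of $B(c)$ and are eventually contained in $L$.

*With a solution, generation is impossible.* Identify the universe with $\mathbb N$, and suppose that an element generator $g$ succeeds. Let $c_1\prec\cdots\prec c_n$ be a covering chain. Start with empty $u_{n+1}$ and $\sigma_{n+1}$.

For $i=n,\ldots,1$, let $W_i$ consist of the characteristic words extending $u_{i+1}$ that, beyond this prefix, contain all of $B(c_i)$, contain nothing outside $A(c_i)\cup B$, and meet each ray of $A(c_i)$ infinitely often. This is a $G_\delta$ subset of $\mathcal H_{c_i}$ compatible with $\sigma_{i+1}$. By Lemma A.3, it has a lock $(u_i,\sigma_i)$ extending $(u_{i+1},\sigma_{i+1})$.

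Let $y=g(\sigma_1)$, which is fresh by the last lock. Fix $i$. Every point of $S(\sigma_1)$ beyond the prefix $u_i$ lies in $A(c_i)\cup B$, because $A(c_j)\subseteq A(c_i)$ for $j<i$. Consider the word that extends $u_i$ and afterwards agrees with
$$
S(\sigma_1)\cup B(c_i)\cup\bigl(A(c_i)\setminus\{y\}\bigr).
$$
It belongs to $W_i[u_i]$, and its language contains $S(\sigma_1)$. The lock therefore forces that language to contain $y$. Since $y\notin S(\sigma_1)\supseteq D(u_i)$, it follows that $y\in B(c_i)$. This holds for every $i$, contradicting $\bigcap_iY(c_i)=\varnothing$. ∎
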